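# A SUPERLINEARLY CONVERGENT ONE-GRADIENT ALGORITHM FOR DEGENERATE NONLINEAR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider minimax problems in which an evaluation gives only the maximum value and the gradient of one unidentified active function. We propose an algorithm whose subproblems are linear programs and convex quadratic programs. For continuously differentiable functions and a bounded level set, every accumulation point is stationary. Suppose that the objective grows quadratically at an accumulation point, and that the $m_*$ functions active there have Lipschitz Hessians. Then convergence is R-superlinear with every evaluation counted: in $n$ variables, accuracy $\varepsilon$ costs a constant plus $O(nm_*\log\log(1/\varepsilon))$ evaluations. Convexity, linear independence and strict complementarity are not assumed, and no constant of the problem is used. Under nondegeneracy conditions, R-superlinear convergence extends to maxima of infinitely many functions, such as the largest eigenvalue.

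## 1. INTRODUCTION

We are concerned with the problem

$$\text{(P)}\qquad \min\{F(x): x\in\mathbb R^n\},\qquad F(x)=\max\{f_j(x): j\in I\},\quad I=\{1,\dots,m\},$$

where the $f_j$ are smooth and may be nonconvex. Put $I(x)=\{j: f_j(x)=F(x)\}$. A point $x$ is *stationary* if

$$0\in\partial F(x)=\operatorname{conv}\{\nabla f_j(x): j\in I(x)\}. \tag{1.1}$$

Sequential quadratic programming is applied to (P) because of its fast local convergence. The classical theory requires linear independence and strict complementarity (see [18]). Jian, Quan and Zhang [9] remove linear independence from the global analysis. They also reduce the cost of an iteration by using only the gradients of functions within a tolerance of the maximum. Their tolerance must stay away from zero, and they prove no rate. This raises the question whether degeneracy, few gradients and fast convergence are compatible.

Fast methods for degenerate problems are known when every function is available with its derivatives. Wright [16] uses exact Hessians and second order sufficient conditions. Under quadratic growth, Anitescu obtains linear convergence with convex subproblems [1]. He obtains superlinear convergence with exact Hessians and possibly nonconvex quadratically constrained subproblems [2].

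We take the saving of gradients to its limit. An *evaluation* at $y$ returns $F(y)$ and one vector $g(y)=\nabla f_j(y)$ with $j\in I(y)$. The index $j$ is arbitrary and is not revealed. This is the usual black box of nonsmooth optimisation, for which superlinear methods have been sought since the 1970s (see [14]). The closest results are as follows.

- Lemaréchal and Mifflin [11] treat convex functions of one variable.
- The $\mathcal{VU}$-algorithm [13] is superlinear in its serious steps, for convex functions, under nondegeneracy conditions and conditions on its Hessian approximations.
- Lewis and Wylie [12] use Hessians of the active functions and assume nondegeneracy. Gebken and Ulbrich [6] use cutting models built from higher derivatives.
- Charisopoulos and Davis [3] use first derivatives only, but require sharp growth and the optimal value.
- With first derivatives and quadratic growth, the known rates are linear or nearly linear [5, 7, 17].

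Degeneracy creates a particular difficulty here. A function may be active only in a thin cusp, and different functions may have the same gradient at the solution. One then cannot tell which gradients should be differenced to estimate a Hessian.

Our algorithm estimates no Hessian. Let $x^*$ be a minimiser, $p$ a nearby point and $G$ a *small* subgradient at $p$. We show that the affine function

$$u\longmapsto F(p)+\tfrac12G^T(u-p) \tag{1.2}$$

nearly takes the value $F(x^*)$ at $x^*$. The error is of third order in $\|p-x^*\|+\|G\|$, however degenerate the active gradients are. Each such *half cut* is an approximate linear equation for the $n+1$ unknowns $x^*$ and $F(x^*)$. We produce a half cut with $O(m_*)$ evaluations, where $m_*=|I(x^*)|$. Then $O(n)$ half cuts improve an error bound $\rho$ to $\rho^{31/30}$.

The main result is Theorem 4.1. Under quadratic growth and Lipschitz continuity of the active Hessians, the sequence of all evaluation points converges with R-order at least $1+c/(nm_*)$, where $c>0$ is an absolute constant. To our knowledge, no superlinear rate in the number of such evaluations was known for (P) under quadratic growth. Section 5 treats infinitely many functions. In particular, it improves the nearly linear rate of [5] to a superlinear one for generic weakly convex semialgebraic functions.

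Several ingredients come from earlier work. Jacobson and Oksman [8] used Euler's identity as a linear equation for the minimiser of a smooth function. Our inner loop is a proximal form of Kelley's method [10]. Bounding such a loop by waiting for a smooth piece to recur is an idea found in [17] and [6]. The determinant argument in Lemma 4.4 is familiar from linear bandit problems [4].

## 2. ALGORITHM

We write $\|\cdot\|$ for the Euclidean norm, $\partial F$ for the Clarke subdifferential, and

$$B(v,\Delta)=\{y:\|y-v\|_\infty\le\Delta\},\qquad \ell_y(u)=F(y)+g(y)^T(u-y).$$

With Section 5 in view, the assumptions are stated in terms of $F$ and $g$, and stationarity means $0\in\partial F(x)$. The following two assumptions hold throughout.

**H1** $F$ is locally Lipschitz and $g(y)\in\partial F(y)$. Moreover, $\ell_y(u)\le F(u)+o(\|u-y\|)$ as $\|u-y\|\to0$, uniformly on bounded sets.

**H2** The level set $\Omega=\{x:F(x)\le F(x^0)\}$ of the starting point is bounded.

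For (P) with continuously differentiable $f_j$, H1 follows from $f_j\le F$ and the uniform continuity of the gradients on bounded sets.

The basic procedure takes points $u,v$ and positive numbers $t,\Delta,\sigma$.

**PROCEDURE C$(u,t;v,\Delta,\sigma)$.** Evaluate at $y_0=v$. For $l=1,2,\dots$, let $(y_l,w_l)$ solve the quadratic program

$$\min_{y,w}\ w+\frac{\|y-u\|^2}{2t}\quad\text{subject to}\quad \ell_{y_i}(y)\le w\ \ (0\le i<l),\quad y\in B(v,\Delta), \tag{2.1}$$

and evaluate at $y_l$. As soon as $F(y_l)\le w_l+\sigma$, return $(p,w)=(y_l,w_l)$.

Eliminating $w$ gives a strongly convex problem on a box, so (2.1) has a unique solution.

We call $(p,w,G)$ an *$(\eta,\sigma)$-aggregate* if there are finitely many evaluation points $y_i$ and weights $\lambda_i>0$ with sum one such that

$$\|y_i-p\|\le\eta,\qquad \ell_{y_i}(p)=w,\qquad G=\sum_i\lambda_ig(y_i),\qquad F(p)\le w+\sigma. \tag{2.2}$$

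**LEMMA 2.1.** *Procedure C terminates. If $p$ is interior to $B(v,\Delta)$, then $(p,w,(u-p)/t)$ is a $(2\sqrt n\Delta,\sigma)$-aggregate.*

PROOF: Let $L$ be a Lipschitz constant of $F$ on a neighbourhood of the box. If the procedure does not stop at $y_l$, then for every $i<l$,

$$\sigma<F(y_l)-\ell_{y_i}(y_l)\le2L\|y_l-y_i\|.$$

A set of such separated points in a box is finite.

If $p$ is interior, the Karush–Kuhn–Tucker conditions of (2.1) give $\lambda_i\ge0$ with

$$\sum_i\lambda_i=1,\qquad \frac{p-u}{t}+\sum_i\lambda_ig(y_i)=0,\qquad \lambda_i(\ell_{y_i}(p)-w)=0.$$

Discarding the zero weights gives (2.2). □

The next procedure is a descent safeguard with tolerance $\delta\in(0,1)$.

**PROCEDURE D$(x,\delta)$.** Set $y=x$ and $\Delta=\delta^2$, and repeat the following.

(a) Compute $(p,w)=\mathrm C(y,\Delta/\delta;\,y,\Delta,\delta\Delta/8)$.

(b) If $p$ is interior to $B(y,\Delta)$, return $y$.

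(c) If $F(p)\le F(y)-\delta\Delta/4$, replace $y$ by $p$. Otherwise halve $\Delta$.

**LEMMA 2.2.** *Let $x\in\Omega$. Then Procedure D terminates at a point $y$ with $F(y)\le F(x)$. Moreover, there is a $(2\sqrt n\delta^2,\delta^2)$-aggregate $(p,w,G)$ with*

$$\|p-y\|\le\sqrt n\,\delta^2,\qquad \|G\|\le\sqrt n\,\delta .$$

PROOF: The points $y$ stay in $\Omega$. If $p$ is on the boundary of the box, the quadratic term in (2.1) at $p$ is at least $\delta\Delta/2$. Comparing $p$ with the feasible point $y$ and using H1, we get

$$F(p)\le w+\frac{\delta\Delta}8\le\max_i\ell_{y_i}(y)-\frac{3\delta\Delta}{8}\le F(y)-\frac{3\delta\Delta}8+o(\Delta),$$

uniformly for $y\in\Omega$. Hence $\Delta$ is halved only finitely often. After that, each pass through (c) decreases $F$ by a fixed amount, so the procedure terminates by H2. The remaining assertions follow from Lemma 2.1 and $\Delta\le\delta^2$. □

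We can now state the algorithm.

**ALGORITHM A.** Data: $x^0\in\mathbb R^n$ and $\rho_0\in(0,1)$. Put $N=17(n+1)$ and $k=0$.

STEP 0. (Parameters.) Set $i=0$, $u_0=x^k$ and

$$\rho=\rho_k,\quad \theta=\rho^{1/30},\quad t=\theta^{12},\quad \nu=\theta^4\rho^2,\quad \Delta_1=4\sqrt n\,\rho,\quad \Delta_2=\theta^5\rho .$$

STEP 1. (Half cut.) Compute

$$(p',w')=\mathrm C(u_i,t;\,u_i,\Delta_1,\Delta_1^2/\theta),\qquad (p_i,w_i)=\mathrm C(u_i,t;\,p',\Delta_2,\Delta_2^2/\theta).$$

If $p_i$ is on the boundary of $B(p',\Delta_2)$, go to Step 4. Otherwise put

$$G_i=(u_i-p_i)/t,\qquad h_i(u)=w_i+\tfrac12G_i^T(u-p_i).$$

STEP 2. (Fast update.) Test whether $i\ge1$, $p_i\in B(x^k,2\rho)$ and

$$h_i(u_i)-z_i\le\nu/\theta . \tag{2.3}$$

If so, let $x^{k+1}$ be whichever of $x^k$ and $p_i$ has the smaller value of $F$. Then set $\rho_{k+1}=\theta\rho$, increase $k$ by one and go to Step 0.

STEP 3. (Linear program.) If $i=N$, go to Step 4. Otherwise increase $i$ by one and consider

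$$\min_{u,z}\ z\quad\text{subject to}\quad |h_j(u)-z|\le\nu\ \ (0\le j<i),\quad u\in B(x^k,\rho). \tag{2.4}$$

If (2.4) is infeasible, go to Step 4. Otherwise let $(u_i,z_i)$ be a solution and go to Step 1.

STEP 4. (Safeguard.) Set $x^{k+1}=\mathrm D(x^k,\rho^2)$ and $\rho_{k+1}=\rho/2$. Increase $k$ by one and go to Step 0.

An iteration is *fast* if it ends in Step 2, and *safeguarded* if it ends in Step 4.

**REMARK 2.1.** By Lemmas 2.1 and 2.2, every iteration is finite and $\{x^k\}\subset\Omega$. Also $\rho_{k+1}\le\max\{1/2,\rho_0^{1/30}\}\rho_k$, so $\sum_k\rho_k<\infty$. The algorithm uses neither $m$ nor the optimal value, nor any growth or smoothness constant.

## 3. GLOBAL CONVERGENCE ANALYSIS

**THEOREM 3.1.** *Suppose that H1 and H2 hold. Then $\{x^k\}$ is bounded, and each of its accumulation points is stationary.*

PROOF: Boundedness follows from Remark 2.1. We claim that iteration $k$ produces a convex combination $G^k$ of subgradients at points within $O(\rho_k)$ of $x^{k+1}$, and that $G^k\to0$.

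For a safeguarded iteration this is Lemma 2.2. For a fast iteration take the last $G_i$ and apply Lemma 2.1. The points $u_i$, $p_i$ and $x^{k+1}$ lie in $B(x^k,2\rho_k)$, so $\|G_i\|=O(\rho_k/t)=O(\rho_k^{3/5})$. This proves the claim.

Let $x^{k+1}\to x^*$ along a subsequence. The map $\partial F$ is upper semicontinuous, and $\partial F(x^*)$ is compact and convex. Thus $\operatorname{dist}(G^k,\partial F(x^*))\to0$ along the subsequence, and $0\in\partial F(x^*)$. □

## 4. SUPERLINEAR CONVERGENCE ANALYSIS

In this section we make two assumptions at a point $x^*$.

**H3** There are $L,\mu>0$ such that, for all $u,y$ near $x^*$,

$$\ell_y(u)\le F(u)+L\|u-y\|^2, \tag{4.1}$$

$$F(y)\ge F(x^*)+\mu\|y-x^*\|^2. \tag{4.2}$$

**H4** There are $m_*$ functions $f_j$, with Lipschitz Hessians near $x^*$ and $f_j(x^*)=F(x^*)$, such that every evaluation at a point $y$ near $x^*$ returns $(f_j(y),\nabla f_j(y))$ for one of them.

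**REMARK 4.1.** In problem (P), let the functions with $j\in I(x^*)$ have Lipschitz Hessians near $x^*$. Since $I(y)\subset I(x^*)$ for $y$ near $x^*$, H4 holds with $m_*=|I(x^*)|$. Taylor's formula and $f_j\le F$ give (4.1). So the only further requirement is the quadratic growth (4.2).

In the lemmas and proofs we normalise $x^*=0$ and $F(x^*)=0$. We fix a closed ball $U$ about $0$ on which the assumptions hold, and enlarge $L$ so that $\|g\|\le L$ on $U$. Constants in $O(\cdot)$, and thresholds for "small $\rho$", depend on the problem but not on $k$.

The first lemma is the precise form of (1.2).

**LEMMA 4.1.** *There are $C,s_0>0$ with the following property. Every $(\eta,\sigma)$-aggregate with $\max\{\|p\|,\eta\}\le s\le s_0$ and $\|G\|\le s_0$ satisfies*

$$\bigl|w-\tfrac12G^Tp\bigr|\le C\bigl(\sigma+s\eta+s(s+\|G\|)^2\bigr). \tag{4.3}$$

PROOF: Let $y_i,\lambda_i$ be as in (2.2) and put $g_i=g(y_i)$. Let $a_i$ be the gradient at $0$ of the function which H4 associates with the evaluation at $y_i$. Since $\|y_i\|\le2s$, we have $g_i-a_i=O(s)$. The trapezoidal rule gives

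$$F(y_i)=\tfrac12(a_i+g_i)^Ty_i+O(s^3).$$

Substituting this in $w=F(y_i)+g_i^T(p-y_i)$, we find

$$\begin{aligned}w&=\tfrac12(a_i+g_i)^Tp+\tfrac12(g_i-a_i)^T(p-y_i)+O(s^3)\\&=\tfrac12(a_i+g_i)^Tp+O(s\eta+s^3).\end{aligned} \tag{4.4}$$

In particular, $w=g_i^Tp+O(s^2)$ and $w=a_i^Tp+O(s^2)$. Averaging the first relation gives $|w|\le s\|G\|+O(s^2)$. The second then gives

$$a_i^Tp=O\bigl(s(s+\|G\|)\bigr)\quad\text{for every } i. \tag{4.5}$$

Put $a=\sum_i\lambda_ia_i$, so that $\|a\|\le\|G\|+O(s)$. Choose a basis of $\operatorname{span}\{a_i\}$ from among the $a_i$, and expand $a=\sum_i\beta_ia_i$ in it. All the $a_i$ belong to a fixed set of at most $m_*$ vectors, so only finitely many bases can occur. Therefore $\sum_i|\beta_i|=O(\|a\|)$ with a uniform constant. By (4.5),

$$a^Tp=O\bigl(s(s+\|G\|)^2\bigr).$$

Averaging (4.4) now gives (4.3). □

The next two lemmas concern Step 1. For $u\in B(x^k,\rho)$ put

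$$\varphi(y)=F(y)+\frac{\|y-u\|^2}{2t},$$

and let $\bar p$ minimise $\varphi$ on $U$.

**LEMMA 4.2.** *Let $\rho=\rho_k$ be small and $\|x^k\|_\infty\le3\rho$. Then in every execution of Step 1, with $u=u_i$:*

(i) *both boxes contain $\bar p$, and $p_i$ is interior to the second;*

(ii) *all evaluation points are $O(\rho)$, and $G_i=O(\rho/t)$;*

(iii) *$|h_i(0)|\le\nu$.*

PROOF: By (4.1), $F+L\|\cdot\|^2$ has a supporting affine function at each point of $U$, and so is convex there. For $t\le1/(4L)$ it follows that

$$\varphi(y)\ge\varphi(\bar p)+\frac{\|y-\bar p\|^2}{4t},\qquad y\in U. \tag{4.6}$$

Since $F\ge0$ on $U$ and $\varphi(\bar p)\le\varphi(0)$, we have $\|\bar p-u\|\le\|u\|\le\Delta_1$. Thus the first box contains $\bar p$. Both boxes lie within $O(\rho)$ of $0$, and hence in $U$.

Consider either run of Procedure C, with radius $\Delta$, and suppose that its box contains $\bar p$. Compare the solution of (2.1) with $\bar p$ and use (4.1). This gives, at each step $l\ge1$ of the run,

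$$\varphi(y_l)-\varphi(\bar p)\le F(y_l)-w_l+4nL\Delta^2. \tag{4.7}$$

By (4.6) and the stopping test, the returned point $p$ satisfies

$$\|p-\bar p\|^2\le4t(\theta^{-1}+4nL)\Delta^2\le8\theta^{11}\Delta^2 .$$

For the first run this yields $\|p'-\bar p\|=O(\theta^{11/2}\rho)$, which is at most $\Delta_2/3$ for small $\rho$. So the second box contains $\bar p$. The same estimate then gives $\|p_i-\bar p\|\le\Delta_2/3$. This proves (i) and (ii).

By Lemma 2.1, $(p_i,w_i,G_i)$ is a $(2\sqrt n\theta^5\rho,\ \theta^9\rho^2)$-aggregate. Apply Lemma 4.1 with $s=9\sqrt n\rho$. Since $\rho/t^2=\theta^6$,

$$|h_i(0)|=\bigl|w_i-\tfrac12G_i^Tp_i\bigr|=O\bigl((\theta^9+\theta^5+\theta^6)\rho^2\bigr).$$

This is at most $\nu=\theta^4\rho^2$ for small $\rho$. □

**LEMMA 4.3.** *Under the conditions of Lemma 4.2, each run of Procedure C in Step 1 makes at most $M=m_*+1$ evaluations.*

PROOF: Suppose that the evaluations at $y_i$ and $y_l$, with $i<l$, come from the same function in H4. Then

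$$F(y_l)=\ell_{y_i}(y_l)+O(\Delta^2)\le w_l+\Delta^2/\theta$$

for small $\rho$, and the run stops at $y_l$. Such a repetition occurs among any $m_*+1$ evaluations. □

**LEMMA 4.4.** *Let $\rho_k$ be small and $\|x^k\|_\infty\le\rho_k$. Then iteration $k$ is fast and $\|x^{k+1}\|_\infty\le\rho_{k+1}$.*

PROOF: By Lemma 4.2 (i), Step 1 never passes to Step 4. By Lemma 4.2 (iii), $(u,z)=(0,0)$ is feasible in (2.4). Hence (2.4) is always solvable and $z_i\le0$.

Suppose first that (2.3) holds for some $i$ with $1\le i\le N$. Since $h_i(u_i)=w_i+\|u_i-p_i\|^2/(2t)\ge w_i$, we obtain

$$F(p_i)\le w_i+\theta^9\rho^2\le z_i+\theta^3\rho^2+\theta^9\rho^2\le2\theta^3\rho^2 .$$

If $\theta\le\mu/2$, then by (4.2) every $y\in U$ with $F(y)\le F(p_i)$ satisfies $\|y\|\le\theta\rho$. Taking $y=p_i$ shows that $p_i\in B(x^k,2\rho)$, so the iteration is fast. Taking $y=x^{k+1}$ gives the asserted bound.

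It remains to exclude the case in which (2.3) fails for all $i=1,\dots,N$. Define vectors in $\mathbb R^{n+1}$ by

$$\xi_i=\Bigl(\frac{u_i}{\rho},\ \frac{tz_i}{\rho^2}\Bigr),\qquad b_i=\frac1\nu\Bigl(\frac{\rho G_i}{2},\ -\frac{\rho^2}{t}\Bigr).$$

The constraint $j=0$ of (2.4) and Lemma 4.2 give $z_i=O(\rho^2/t)$. Thus $\xi_i=O(1)$ and $b_i=O(\theta^{-16})$. Moreover,

$$\nu\,b_j^T\xi_i=h_j(u_i)-z_i-h_j(0).$$

From (2.4), Lemma 4.2 (iii) and the failure of (2.3), we get

$$|b_j^T\xi_i|\le2\quad(j<i),\qquad b_i^T\xi_i\ge\theta^{-1}-1 .$$

Let $A_i=E+\sum_{1\le j<i}b_jb_j^T$, where $E$ is the identity matrix. Then $\xi_i^TA_i\xi_i\le\|\xi_i\|^2+4N=O(1)$. By the Cauchy–Schwarz inequality,

$$\frac{\det A_{i+1}}{\det A_i}=1+b_i^TA_i^{-1}b_i\ge\frac{(b_i^T\xi_i)^2}{\xi_i^TA_i\xi_i}\ge c\,\theta^{-2},$$

with $c>0$ independent of $\rho$. Therefore

$$\det A_{N+1}\ge c^N\theta^{-34(n+1)}.$$

But every eigenvalue of $A_{N+1}$ is $O(\theta^{-32})$, so $\det A_{N+1}=O(\theta^{-32(n+1)})$. These bounds are incompatible for small $\rho$. □

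Let $y^{(1)},y^{(2)},\dots$ be all the points at which Algorithm A makes an evaluation, in order, including those inside the procedures.

**THEOREM 4.1.** *Suppose that H1 and H2 hold, and that H3 and H4 hold at an accumulation point $x^*$ of $\{x^k\}$. Put*

$$K=36(n+1)(m_*+1),\qquad q=(31/30)^{1/K}>1 .$$

*Then $x^k\to x^*$, and from some index on every iteration is fast and makes at most $K$ evaluations. There are $C,c>0$ such that*

$$\|y^{(l)}-x^*\|\le C\exp(-c\,q^{\,l})\qquad\text{for all } l. \tag{4.8}$$

*In particular, there is $N_0$ such that, for every $\varepsilon\in(0,1/e)$,*

$$\|y^{(l)}-x^*\|\le\varepsilon\qquad\text{whenever}\quad l\ge N_0+31K\log\log(1/\varepsilon).$$

PROOF: Suppose that infinitely many iterations are safeguarded. A fast iteration moves the iterate by at most $2\rho_k$ in the maximum norm, and $\sum_k\rho_k<\infty$. So the distance from $x^k$ to the output of the latest safeguarded iteration tends to zero. Hence $x^{k+1}\to x^*=0$ along a subsequence of safeguarded iterations $k$.

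For such $k$, let $\delta=\rho_k^2$ and take the aggregate $(p,w,G)$ of Lemma 2.2. Then $p\to0$. If $s=\|p\|>\delta$ and $k$ is large, (4.2) and Lemma 4.1 give

$$\mu s^2\le F(p)\le w+\delta^2\le O(\delta s+s^3).$$

As $s\to0$, this implies $s=O(\delta)$. In either case, therefore, $p=O(\delta)$ and $x^{k+1}=O(\rho_k^2)$. So $\|x^{k+1}\|_\infty\le\rho_k/2=\rho_{k+1}$ for all large $k$ in the subsequence. By Lemma 4.4 and induction, every later iteration is fast. This is a contradiction.

Thus all iterations from some index on are fast, and $\rho_{k+1}=\rho_k^{31/30}$. The sequence $\{x^k\}$ is then a Cauchy sequence, and its limit is $x^*$. For all $k$ beyond some $k_0$,

$$\|x^k\|_\infty\le2\sum_{j\ge k}\rho_j\le3\rho_k .$$

After increasing $k_0$, Lemmas 4.2 and 4.3 apply to these iterations. Iteration $k$ makes at most $2(N+1)M\le K$ evaluations, all within $O(\rho_k)$ of $x^*$. So the $l$th evaluation belongs to an iteration $k\ge l/K-O(1)$. Since

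$$\log(1/\rho_k)=(31/30)^{k-k_0}\log(1/\rho_{k_0}),$$

we obtain (4.8). The last assertion follows from $1/\log(31/30)<31$. □

**COROLLARY 4.1.** *In problem (P), let the $f_j$ have locally Lipschitz Hessians. Suppose that $F$ is convex and satisfies (4.2) near a minimiser $x^*$. Then the conclusions of Theorem 4.1 hold from every starting point.*

PROOF: By convexity and (4.2), $x^*$ is the only stationary point and all level sets are bounded. Apply Theorem 3.1, Remark 4.1 and Theorem 4.1. □

## 5. PROBLEMS WITH INFINITELY MANY FUNCTIONS

Assumption H4 has been used only in Lemmas 4.1 and 4.3. We now prove both lemmas under a different assumption, modelled on that of [5]. It allows infinitely many active functions, but it is a nondegeneracy condition.

For a manifold $\mathcal M$, let $\pi$ be the nearest point projection onto $\mathcal M$, and put $d(y)=\|y-\pi(y)\|$. Let $P_z$ be the orthogonal projection onto the tangent space at $z\in\mathcal M$, and let $\nabla_{\mathcal M}F$ be the gradient of $F|_{\mathcal M}$.

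**H5** There is a $C^3$ manifold $\mathcal M$ through $x^*$ on which $F$ is $C^3$. There are $\kappa,\gamma,C>0$ such that, for all $y\in\mathbb R^n$ and $z\in\mathcal M$ near $x^*$,

$$F(y)\ge F(\pi(y))+\kappa\,d(y), \tag{5.1}$$

$$\|P_zg(y)-\nabla_{\mathcal M}F(z)\|\le C\|y-z\|, \tag{5.2}$$

$$\ell_y(\pi(y))\ge F(\pi(y))-C\,d(y)^{1+\gamma}. \tag{5.3}$$

We shall use the fact that $(E-P_z)(z'-z)=O(\|z'-z\|^2)$ for $z,z'\in\mathcal M$ near $x^*$.

**LEMMA 5.1.** *The conclusion of Lemma 4.1 holds under H3 and H5.*

PROOF: Put $z=\pi(p)$ and $d=d(p)$, so that $d\le s$ and $\|z\|\le2s$. Use (5.1) for a lower bound on $w$, and average (4.1) over the points $y_i$ for an upper bound. This gives

$$F(z)+\kappa d-\sigma\le w\le F(z)+\|G\|d+L(\eta+d)^2 .$$

If $s_0$ is small, it follows that

$$d=O(\sigma+\eta^2),\qquad w=F(z)+O(\sigma+\eta^2). \tag{5.4}$$

Let $\psi$ be a $C^3$ parametrisation of $\mathcal M$ with $\psi(0)=0$, and write $z=\psi(\zeta)$. The function $F\circ\psi$ vanishes at $0$ together with its gradient. The trapezoidal rule gives

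$$F(z)=\tfrac12\nabla_{\mathcal M}F(z)^T\psi'(\zeta)\zeta+O(s^3).$$

Here $\psi'(\zeta)\zeta=z+O(s^2)$ and $\nabla_{\mathcal M}F(z)=O(s)$. Hence

$$F(z)=\tfrac12\nabla_{\mathcal M}F(z)^Tz+O(s^3). \tag{5.5}$$

Averaging (5.2) gives $P_zG=\nabla_{\mathcal M}F(z)+O(\eta+d)$. Also $(E-P_z)z=O(s^2)$, because $0\in\mathcal M$. Therefore

$$G^Tp=\nabla_{\mathcal M}F(z)^Tz+O\bigl(d+s\eta+s^2\|G\|\bigr).$$

Together with (5.4), (5.5) and $\eta\le s$, this proves (4.3). □

Consequently Lemmas 4.2 and 4.4 also hold under H3 and H5.

**LEMMA 5.2.** *The conclusion of Lemma 4.3 holds under H3 and H5, for some $M$ independent of $\rho$.*

PROOF: Within distance $O(\rho)$ of $0$, the quadratic term of $\varphi$ has gradient $O(\rho/t)=o(1)$. For $y$ in the box of the run, (5.1) therefore gives

$$\varphi(y)-\varphi(\bar p)\ge\varphi(y)-\varphi(\pi(y))\ge\tfrac12\kappa\,d(y).$$

Taking $y=\bar p$ shows that $\bar p\in\mathcal M$. Hence $d(y)\le2\sqrt n\Delta$ on the box.

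Write $d_l=d(y_l)$, $\pi_l=\pi(y_l)$, $g_l=g(y_l)$ and $D_l=F(y_l)-w_l$. By (4.7),

$$\tfrac12\kappa d_l\le D_l+O(\Delta^2)\qquad(l\ge1). \tag{5.6}$$

Let $i<l$. Since $\pi_l-\pi_i=O(\Delta)$, condition (5.2) gives

$$g_i^T(\pi_l-\pi_i)=F(\pi_l)-F(\pi_i)+O(\Delta^2).$$

With (5.3) this yields $\ell_{y_i}(\pi_l)\ge F(\pi_l)-Cd_i^{1+\gamma}-O(\Delta^2)$. By (4.1), we also have $\ell_{y_l}(\pi_l)\le F(\pi_l)+O(\Delta^2)$. Thus

$$D_l\le\ell_{y_l}(y_l)-\ell_{y_i}(y_l)\le\|g_l-g_i\|d_l+Cd_i^{1+\gamma}+O(\Delta^2). \tag{5.7}$$

Partition the ball $\{\|g\|\le L\}$ into finitely many cells of diameter at most $\kappa/8$. Partition $[0,2\sqrt n\Delta]$ into $[0,\Delta^2]$ and further intervals whose endpoints have ratio at most $\Delta^{-\gamma/2}$. For small $\Delta$, at most $\lceil2/\gamma\rceil+1$ further intervals are needed. So there is $M$, independent of $\rho$, such that any $M$ evaluations include two, $i<l$, with $g_i,g_l$ in one cell and $d_i,d_l$ in one interval.

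For this pair, either $d_i\le\Delta^2$ or $d_i^{1+\gamma}=O(\Delta^{\gamma/2})d_l$. In both cases (5.7) and (5.6) give, for small $\rho$,

$$D_l\le\tfrac14\kappa d_l+O(\Delta^2)\le\tfrac12D_l+O(\Delta^2).$$

Hence $D_l\le\Delta^2/\theta$, and the run stops at $y_l$. □

The proof of Theorem 4.1 now applies with $K=36(n+1)M$ and gives the following result.

**THEOREM 5.1.** *Suppose that H1 and H2 hold, and that H3 and H5 hold at an accumulation point $x^*$ of $\{x^k\}$. Then (4.8) holds for some $q>1$. Thus accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$.*

We give two applications. In both, $g(y)$ may be any subgradient.

**COROLLARY 5.1.** *Suppose that H1 and H2 hold, and that (4.2) holds at an accumulation point $x^*$. Let $F=f+S\circ\Phi$ near $x^*$, where $f$ and $\Phi$ are $C^3$, $S$ is finite and sublinear, and $\Phi(x^*)=0$. Suppose that $\Phi'(x^*)$ is surjective and that*

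$$\nabla f(x^*)+\Phi'(x^*)^T\lambda^*=0\quad\text{for some }\lambda^*\in\operatorname{int}\partial S(0).$$

*Then (4.8) holds for some $q>1$.*

PROOF: Put $\mathcal M=\{\Phi=0\}$ and $f_\lambda=f+\lambda^T\Phi$. Near $x^*$, $F$ is the maximum of the $f_\lambda$ over the compact set $\partial S(0)$, and all these functions agree with $F$ on $\mathcal M$. Each evaluation returns the value and gradient of one of them. Taylor's formula gives (4.1), (5.2), and (5.3) with $\gamma=1$.

Since $\lambda^*$ is interior, $F(y)\ge f_{\lambda^*}(y)+c_1\|\Phi(y)\|$ for some $c_1>0$. Surjectivity gives $\|\Phi(y)\|\ge c_2d(y)$ for some $c_2>0$. Finally, $\nabla f_{\lambda^*}(x^*)=0$ gives $f_{\lambda^*}(y)=F(\pi(y))+o(d(y))$ as $y\to x^*$. These three facts prove (5.1). □

The largest eigenvalue of a smooth symmetric matrix function has this form under the usual transversality and strict complementarity conditions (see [15]).

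Recall that a function is *weakly convex* if it becomes convex when a multiple of $\|\cdot\|^2$ is added.

**COROLLARY 5.2.** *Let $F_0:\mathbb R^n\to\mathbb R$ be semialgebraic and weakly convex on every ball. For almost every $a\in\mathbb R^n$, the function $F(x)=F_0(x)+a^Tx$ has the following property. If H2 holds and some accumulation point $x^*$ of $\{x^k\}$ is a local minimiser, then (4.8) holds for some $q>1$. If $F_0$ is convex, H2 alone suffices.*

PROOF: Weak convexity gives H1 and (4.1) for all subgradients.

We use the following result of Davis and Jiang [5, Section 3], which holds for every locally Lipschitz semialgebraic $F_0$. For almost every $a$, each local minimiser $x^*$ of $F$ satisfies (4.2) and lies on a $C^4$ manifold $\mathcal M$ on which $F$ is $C^4$. Moreover, (5.2) holds for all subgradients, and for some $\kappa>0$,

$$g^T(y-\pi(y))\ge\kappa\,d(y)\qquad\text{for } y \text{ near } x^*,\ g\in\partial F(y). \tag{5.8}$$

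The mean value theorem on the segment from $\pi(y)$ to $y$ turns (5.8) into (5.1). It remains to prove (5.3).

By (5.8), all subgradients off $\mathcal M$ have norm at least $\kappa$. By (5.1), each $z\in\mathcal M$ near $x^*$ is a local minimiser of $F-F\circ\pi$, so $\nabla_{\mathcal M}F(z)\in\partial F(z)$. This vector tends to zero as $z\to x^*$. Near $x^*$, therefore,

$$\mathcal M=\{y:\operatorname{dist}(0,\partial F(y))<\kappa\},$$

and so $\mathcal M$ and $\pi$ are semialgebraic there.

We may assume that $\dim\mathcal M<n$, since (5.3) is trivial otherwise. For $y\notin\mathcal M$ in a small closed ball about $x^*$, and $g\in\partial F(y)$, put

$$r(y,g)=\frac{|F(y)-F(\pi(y))-g^T(y-\pi(y))|}{d(y)},\qquad \omega(s)=\sup\{r(y,g):d(y)\le s\}.$$

Suppose that $\omega(s)$ does not tend to zero with $s$. The curve selection lemma gives an analytic semialgebraic arc $(y(\tau),g(\tau))$ with $y(0)\in\mathcal M$, along which $r$ is defined and bounded away from zero for $\tau>0$.

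Put $z=\pi(y)$ and $v=y-z$ along the arc. Then $z'$ is bounded. The Puiseux expansion of $v$ gives $b>0$ and $v_0\ne0$ such that

$$v=\tau^bv_0+o(\tau^b),\qquad v'=b\tau^{b-1}v_0+o(\tau^{b-1}).$$

By (4.1), the derivative of $F(y(\tau))$ equals $g^Ty'$ wherever it exists. Using (5.2), we get for almost every $\tau$

$$\frac{d}{d\tau}\bigl(F(y)-F(z)\bigr)=g^Tv'+(P_zg-\nabla_{\mathcal M}F(z))^Tz'=g^Tv'+O(\tau^b).$$

Integration gives

$$F(y)-F(z)=\tau^bg(0)^Tv_0+o(\tau^b)=g^Tv+o(\|v\|),$$

which contradicts the choice of the arc.

Hence $\omega(s)\to0$. As $\omega$ is semialgebraic, $\omega(s)=O(s^\gamma)$ for some $\gamma>0$. This gives (5.3), and Theorem 5.1 applies. If $F_0$ is convex, every accumulation point is a minimiser by Theorem 3.1. □

## 6. AN EXAMPLE AND FINAL REMARKS

The following example, of the type introduced in [1], shows the degeneracy that Theorem 4.1 allows. Write $x=(\xi,x_3)$ with $\xi\in\mathbb R^2$, and let $e_j=(\cos(j\pi/4),\sin(j\pi/4))$. Put

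$$f_j(x)=3(e_j^T\xi)^2-2\|\xi\|^2\quad(j=1,\dots,4),\qquad f_5(x)=x_3,\qquad f_6(x)=-x_3 .$$

Since $3\cos^2(\pi/8)-2>1/2$, we have

$$F(x)\ge\max\{\|\xi\|^2/2,\ |x_3|\}\ge\|x\|^2/3\qquad\text{for }|x_3|\le1.$$

So H3 and H4 hold at $0$, with $m_*=6$.

The active gradients at $0$ are affinely dependent, and the multipliers are not unique. The first four functions are nonconvex and share the same gradient at $0$. They are active only inside the cusp $|x_3|\le\|\xi\|^2$. Every Hessian of the Lagrangian has nonpositive trace on the critical subspace $\{x_3=0\}$. Thus no single multiplier satisfies the classical second order sufficient condition.

The rates proved here are asymptotic and assume exact arithmetic. The exponents in Algorithm A are chosen so that powers of $\rho$ absorb all unknown constants, and they have not been tuned for computation. The number $N_0$ depends on the problem and on the run, and may be very large. We report no numerical experiments, and we do not know whether the factor $nm_*$ in Theorem 4.1 is optimal.
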